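# Sum-of-Squares Thresholds for the Connectivity LMI

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Saligrama and Chen encode the connectivity of a sub-graph by a linear matrix inequality (LMI) and relax it to a semidefinite program. We determine how far the matrix sum-of-squares hierarchy must strengthen this program before it approximates the heaviest connected sub-graph on at most $k$ nodes. The node values are nonnegative and worst-case, and the LMI parameter is of order $k^{-3}$, as required to admit all shapes. On general graphs the threshold level is $\Theta(\sqrt{k\log k})$. A small multiple of this level can leave an integrality gap of $k^{1/2-\epsilon}$, while a large multiple gives a gap of $O(\log k)$. Up to logarithmic factors, the threshold is $k^{1/3}$ on graphs of bounded degree and $k^{1/4}$ on the square grid.

## 1 Introduction

Suppose that each node $v$ of a connected graph $G=(V,E)$ carries a value $x_v\ge0$, such as the number of disease cases in a county. Scan tests for an anomalous cluster of unknown shape [4] look for a connected set of limited size and large total value.

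Qian, Saligrama and Chen [1] showed that connectivity can be written as one LMI in the matrix $M=ff'$, where $f$ is the indicator vector of the set. They relaxed this to a semidefinite program (SDP) and rounded its solution heuristically. Later work analyzed the statistical performance of such programs on lattices [2] and gave faster solvers [3].

Constraints on algebraic connectivity also appear in the traveling salesman problem [5]. There the basic SDP has unbounded integrality gap [6], and cutting planes have been proposed to strengthen it [7]. The systematic way to strengthen a polynomial matrix inequality is the matrix sum-of-squares hierarchy [8, 9]. We know of no earlier bounds on the gap of its higher levels for a connectivity LMI.

This paper gives lower and upper bounds on the level needed, with matching exponents on three classes of graphs. Even on the square grid, no fixed level removes a polynomial gap. The cause lies in the formulation, since the problem itself has a constant-factor approximation algorithm [10].

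The LMI proves a set disconnected by exhibiting a separator that the set misses. The hierarchy must therefore recognize an empty separator with a low-degree polynomial. This links the question to the $\Theta(\sqrt{k\log(1/\epsilon)})$ degree of approximating OR with error $\epsilon$ [11, 12]. Related sum-of-squares certificates for symmetric polynomials appear in [15]. We also use the Coppersmith–Rivlin inequality [13], symmetrization [14], and the greedy Steiner tree analysis of [16].

Sec. 2 defines the hierarchy and states the result. Sec. 3 constructs the hard instances, Sec. 4 gives the upper bounds, and Sec. 5 discusses consequences. All proofs are in the supplementary section.

## 2 Problem Setup

For $U\subseteq V$ write $f(U)=\sum_{v\in U}f_v$, and similarly $x(U)$. Let $N_\rho(v)$ be the ball of radius $\rho$ around $v$ in the graph distance. The letters $c,C$ denote positive absolute constants that may change between occurrences. The sub-routine in Eq. (6) of [1] computes

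$$\mathrm{OPT}(x)=\max\{x(S): S\text{ connected},\ |S|\le k\}.$$

The LMI of [1] is $Q(f)\succeq0$, where for $P\in\mathbb R^V$,

$$P'Q(f)P=\mathcal E(P)-\gamma\sum_{u<v}f_uf_v(P_u-P_v)^2,\qquad \mathcal E(P)=\sum_{uv\in E}f_uf_v(P_u-P_v)^2 .$$

It holds exactly when the Laplacian of the selected set $S$ has $\lambda_2\ge\gamma|S|$. Every connected set of at most $k$ nodes satisfies it if $\gamma\le4/k^3$. An induced path on $k$ nodes violates it if $\gamma>\pi^2/k^3$. We therefore assume throughout that

$$k^{-3}\le\gamma\le10k^{-3}.$$

### 2.1 The Hierarchy

Fix an anchor node $r$. We work with polynomials in $f$, reduced by $f_v^2=f_v$ and $f_r=1$. A linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d+2$ is *admissible at level $d$* if

$$\tilde{\mathbb E}[p_0^2]\ge0,\qquad \tilde{\mathbb E}[(k-f(V))p^2]\ge0,\qquad \tilde{\mathbb E}[P'Q(f)P]\ge0. \tag{1}$$

Here $\deg p_0\le d+1$ and $\deg p\le d$, and $P$ is any vector of polynomials of degree at most $d$.

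Let $\mathrm{SDP}_d(x)$ be the maximum of $\sum_vx_v\tilde{\mathbb E}[f_v]$ over all anchors and all admissible functionals with $\tilde{\mathbb E}[1]=1$. Define

$$\mathrm{Gap}_d(G)=\sup_{x\ge0,\ x\ne0}\ \mathrm{SDP}_d(x)/\mathrm{OPT}(x).$$

Taking $x$ supported on one node shows that $\mathrm{Gap}_d\ge1$. Already at level 1, the matrix $M=\tilde{\mathbb E}[ff']$ satisfies the relaxation in Eq. (10) of [1], together with its anchor and size constraints.

### 2.2 Main Result

**Theorem 1.** *Let $k\ge C$, $d\ge1$ and $k^{-3}\le\gamma\le10k^{-3}$.*

*(a) General graphs. Some graph has*
$$\mathrm{Gap}_d\ge c\sqrt k\,e^{-Cd^2/k}.$$
*Every connected graph has $\mathrm{Gap}_d\le C\log k$ when $d\ge C\sqrt{k\log k}$.*

*(b) Bounded degree. Some graph of maximum degree at most 4 has*
$$\mathrm{Gap}_d\ge \frac{ck}{d^3\log(2d)}.$$
*Every connected graph of maximum degree $\Delta$ has $\mathrm{Gap}_d\le C\log k$ when $d\ge C_\Delta k^{1/3}\log^{2/3}k$, where $C_\Delta$ depends only on $\Delta$.*

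*(c) Square grid. The $k\times k$ grid has*
$$\mathrm{Gap}_d\ge c\,(k/d^4)^{1/3}.$$
*Every rectangular two-dimensional grid has $\mathrm{Gap}_d\le C\log k$ when $d\ge Ck^{1/4}\log^{3/4}k$.*

**Remark:** (1) The hard graphs are connected and have polynomially many nodes. (2) A pendant path on $k$ nodes may be attached to the anchor in (a) and (b) without affecting the proofs. All three examples then force $\gamma\le\pi^2/k^3$ if every connected set is to be admitted.

## 3 Disconnected Sets That Pass the LMI

Our feasible functionals are true expectations over random sets. Each set contains many distant *terminals* and some movable pieces, which we call *tokens*. A low-degree polynomial cannot sharply separate the case of no token at a location from the case of several. Tokens that only occasionally fill a gap therefore hide it from the hierarchy.

### 3.1 Tools

The first two lemmas are standard.

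**Lemma 2.** *For integers $1\le D<L$ there are a distribution $w$ on $\{1,\dots,L\}$ and a number $1\le A\le Ce^{CD^2/L}$ such that $h(0)^2\le A^2\,\mathbb E_{a\sim w}h(a)^2$ for every polynomial $h$ of degree at most $D$.*

**Lemma 3.** *From a fixed pool of tokens, move uniformly random disjoint subsets of sizes $a$ and $b$ to two prescribed locations. Let $F$ be a sum of functions that each depend on the positions of at most $D$ tokens. Then $\mathbb EF$ is a polynomial in $(a,b)$ of total degree at most $D$.*

A *model* for a terminal set $T$ consists of a finite set $\Omega$ of configurations and, for each $\omega\in\Omega$, a possibly random list of nodes $v_1,\dots,v_k$. Repetitions are allowed. The set $S$ of listed nodes must contain $T$ and $r$. We write $\mathbb E_\omega$ for expectation with $f=\mathbf 1_S$.

The model has *resistance $R$* if, for every $\omega$ and $i$, there is a distribution $\Pi(\omega,i)$ on $\Omega$ such that

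$$\mathbb E_\omega(P_{v_i}-P_r)^2\le R\ \mathbb E_{\omega'\sim\Pi(\omega,i)}\,\mathbb E_{\omega'}\,\mathcal E(P) \tag{2}$$

for every vector $P$ of polynomials of degree at most $d$. Thus the energy that controls a node may be measured in another configuration.

**Lemma 4.** *Suppose that the terminals are pairwise at distance at least $g$, where $1\le g\le k$, and that they have a model of resistance at most $k/20$. Then $\mathrm{Gap}_d\ge|T|g/(2k)$.*

The proof applies a geometrically distributed number of the moves $\Pi$. One further move then increases the probability of any configuration by at most a factor of two.

### 3.2 General Graphs

Let $H$ consist of $t=\lfloor k/2\rfloor$ paths of length $g\ge2$ joined at a center. The nodes of $G$ are the pairs $(l,i)$ with $l\in V(H)$ and $1\le i\le k$. Two distinct nodes are adjacent if their first coordinates are equal or adjacent in $H$.

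A configuration places token $i$ at $\omega_i\in V(H)$, and lists $v_i=(\omega_i,i)$. We freeze $t$ tokens at the tips of the paths, where they form the terminals. One more token is frozen at the center and is the anchor. The others may be anywhere.

**Proposition 5.** *If $d<\lfloor k/5\rfloor$, this model has resistance $Cg^2e^{Cd^2/k}$.*

The proof carries potential differences along a path one edge at a time. Potentials at unoccupied locations are defined by polynomial extrapolation.

### 3.3 Bounded Degree

A terminal can no longer be adjacent to many tokens. We give it a tail that a low-degree polynomial cannot follow.

Let $K=4d^2$, and let $2^e$ be the least power of two exceeding $K$. The Beneš network has $2e+1$ layers, maximum degree 4, and input and output ports numbered $0,\dots,2^e-1$. It routes every permutation of the ports along node-disjoint paths [17]. Fix one such routing for each permutation.

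A *gadget* is a chain of $2d+3$ of these networks, with the outputs of each identified with the inputs of the next. It has $s=2e(2d+3)+1$ layers. Its terminal is input port 0 of the first network.

Take $t$ gadgets, and $K$ balanced binary trees with $t$ leaves each. Join leaf $j$ of tree $i$ to the final output port $i$ of gadget $j$ by a private path of $g$ edges. Join the $K$ tree roots in a path, and let $r$ be its first node. The maximum degree is 4.

In each gadget independently, let $\pi_0$ and $\pi_{2d+3}$ be the identity, and let $\pi_1,\dots,\pi_{2d+2}$ be independent uniform permutations. *Strand $i$* passes through port $\pi_b(i)$ at boundary $b$. Inside network $b$ it follows the fixed routing of $\pi_b\pi_{b-1}^{-1}$.

A configuration assigns each token $i\in\{1,\dots,K\}$ to a gadget $\omega_i$. The list contains:

- the path of tree roots;
- strand 0 of every gadget;
- for each $i$, the route from the root of tree $i$ to gadget $\omega_i$, together with strand $i$ of that gadget.

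We pad the list with copies of $r$.

**Proposition 6.** *Let $\epsilon>0$ be a sufficiently small absolute constant, and suppose that $Ks\le\epsilon k$. With $t=\lfloor\epsilon k/s\rfloor$ and $g=\lfloor\epsilon k/K\rfloor$, this is a model of resistance at most $k/20$.*

### 3.4 The Square Grid

For a small absolute constant $\epsilon>0$, put

$$u=\Big\lfloor\big(\epsilon k/(16d^4)\big)^{1/3}\Big\rfloor,\qquad K=4d^2u,\qquad g=Ku,\qquad p=\big\lfloor\sqrt{\epsilon k/K}\big\rfloor .$$

The terminals are the $p^2$ points $(ag,bg)$ with $0\le a,b<p$, and $r=(0,0)$. Each terminal has two *arms* of $K$ edges, one pointing right and one pointing up.

A *link* is a pair of horizontally or vertically consecutive terminals. A configuration assigns each token $i\in\{1,\dots,K\}$ to a link. The token occupies a *lane*, which is the segment between the two terminals shifted by $i$. The shift is upward for a horizontal link and rightward for a vertical one. The list contains all arms and all occupied lanes, padded with copies of $r$.

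**Proposition 7.** *If $\epsilon$ is sufficiently small and $u\ge2$, this is a model in the $k\times k$ grid of resistance at most $k/20$.*

## 4 What Higher Levels Certify

Put $m=\lceil\log_2(k/\gamma)\rceil=\Theta(\log k)$. A set $B$ *separates* $v$ from $r$ if it contains neither node and meets every path between them.

If $\tilde{\mathbb E}$ is admissible at level $d$, its *reweighting* $h\mapsto\tilde{\mathbb E}[\sigma^2h]$ is admissible at level $d-\deg\sigma$. Lemmas 8–10 do not assume $\tilde{\mathbb E}[1]=1$, so they apply to reweightings as well.

### 4.1 Separators and Balls

**Lemma 8.** *Let $B$ separate $v$ from $r$. At level $C\big(\sqrt{m\min(|B|,k)}+m\big)$, every admissible functional satisfies*
$$\tilde{\mathbb E}[f_vf(B)]\ge\tfrac12\tilde{\mathbb E}[f_v].$$

Summing over the spheres of radii $1,\dots,\rho$ around $v$ gives, at the level required by the largest sphere,

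$$\tilde{\mathbb E}\big[f_v\big(f(N_\rho(v))-\rho/2\big)\big]\ge0\qquad\text{for }\rho<\mathrm{dist}(v,r). \tag{3}$$

For small balls there is another derivation.

**Lemma 9.** *If $G$ has maximum degree $\Delta$, then (3) holds at level $C\Delta(\rho+1)$.*

Small balls can in turn be used to handle large ones. A set that touches a sphere must have many nodes near it, and this is easier to recognize than a single node.

**Lemma 10.** *Let $1\le s\le k$. Suppose that (3) holds for all $v$, all $\rho\le s$, and every functional admissible at level $d_0$. Then at level $d_0+Cm\sqrt{k/s}$,*

$$\tilde{\mathbb E}[f_vf(N_\rho(v))]\ge c(\rho+1)\,\tilde{\mathbb E}[f_v]\qquad\text{for all }0\le\rho<\mathrm{dist}(v,r). \tag{4}$$

### 4.2 Rounding

**Algorithm 1: Rounding**

Input: values $y_v=\tilde{\mathbb E}[f_v]$.

1. Sort the nodes with $y_v>0$ by decreasing $y_v$, with $r$ first. Join each later node by a shortest path to the nearest earlier node.
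2. For each $\theta\in(0,1]$, take $r$ and the paths of all nodes with $y_v\ge\theta$. Walk around a spanning tree of their union.
3. Cut each walk into segments of at most $k$ nodes.

Output: the segment whose node set has the largest value.

**Lemma 11.** *Let $\tilde{\mathbb E}$ be admissible at level at least 1, with $\tilde{\mathbb E}[1]=1$, and suppose that it satisfies (4). Then Algorithm 1 returns a connected set $S$ with $|S|\le k$ and $x(S)\ge\sum_vx_vy_v/(C\log k)$.*

## 5 Discussion

(1) The gaps carry over to the scan statistic $\eta(S)=x(S)/\sqrt{|S|}$. In all three examples $x=\mathbf 1_T$ and $|T|\ge cg$, so connected sets of any size have $\eta\le C\sqrt{|T|/g}$. The relaxation with size parameter $k$ reports $|T|/\sqrt k$. The ratio is at least a constant times the square root of the bound in Lemma 4.

(2) The functionals of Sec. 3 are true distributions on anchored sets of at most $k$ nodes. No additional constraint that holds for all such sets can remove them.

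(3) There is a cheap repair. The inequalities $\sum_uM_{uv}\le kM_{vv}$, and $\sum_{u\in N_\rho(v)}M_{uv}\ge(\rho+1)M_{vv}$ for $\rho<\mathrm{dist}(v,r)$, are valid and linear. By the proof of Lemma 11, adding them to the anchored, size-constrained relaxation of [1] gives gap $O(\log k)$ with no lifting.

(4) The results concern worst-case nonnegative values and $\gamma$ of order $k^{-3}$. They do not determine detection power under random noise, or the gap for the larger $\gamma$ that selects thick clusters. Logarithmic factors remain open in (b) and (c).

## Supplementary: Proofs

### A. Lower Bounds

We use two observations. If $u$ and $v$ are joined by a path of $\ell$ edges inside $S$, then $(P_u-P_v)^2\le\ell\,\mathcal E(P)$. Also, a sum of right-hand sides of (2), with constants $R_j$, is again such a right-hand side, with constant $\sum_jR_j$ and a mixture of the distributions.

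**Proof of Lemma 2.** Coppersmith and Rivlin [13] proved that a polynomial of degree $D\le n$, bounded in absolute value by 1 at $0,1,\dots,n$, is bounded by $Ce^{CD^2/n}$ on $[0,n]$. Apply this on $[1,L]$.

By the extremal property of the Chebyshev polynomial $T_D$, extrapolating to 0 costs at most a further factor

$$T_D\Big(1+\frac2{L-1}\Big)\le e^{2D/\sqrt{L-1}}\le e^{1+D^2/(L-1)}.$$

So $|h(0)|\le Ce^{CD^2/L}\max_{a\in\{1,\dots,L\}}|h(a)|$. By duality there are coefficients with $h(0)=\sum_a\lambda_ah(a)$ and $A:=\sum_a|\lambda_a|\le Ce^{CD^2/L}$. Taking $h=1$ shows $A\ge1$. Set $w(a)=|\lambda_a|/A$ and apply Cauchy–Schwarz. ∎

**Proof of Lemma 3.** Let the pool have $K_0$ tokens, and write $(z)_i$ for the falling factorial. The probability that $i$ specified tokens go to the first location, $j$ go to the second and $l$ stay put is

$$\frac{(a)_i\,(b)_j\,(K_0-a-b)_l}{(K_0)_{i+j+l}}.$$

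The expectation $\mathbb EF$ is a linear combination of such terms with $i+j+l\le D$. ∎

**Proof of Lemma 4.** Let $\bar\Pi$ be the Markov kernel that picks $i$ uniformly and then samples from $\Pi(\omega,i)$. Fix any $\omega_0$ and put

$$\mu=\sum_{n\ge0}2^{-n-1}\delta_{\omega_0}\bar\Pi^n.$$

Then $\mu\bar\Pi\le2\mu$. Let $\tilde{\mathbb E}=\mathbb E_{\omega\sim\mu}\mathbb E_\omega$. The first two conditions in (1) are immediate. For the third, (2) gives

$$\tilde{\mathbb E}\sum_{u<v}f_uf_v(P_u-P_v)^2\le k\sum_{i=1}^k\mathbb E_{\omega\sim\mu}\mathbb E_\omega(P_{v_i}-P_r)^2\le2k^2R\,\tilde{\mathbb E}\,\mathcal E(P).$$

Since $2\gamma k^2R\le1$, the functional is admissible. For $x=\mathbf 1_T$ its value is $|T|$.

A connected set of at most $k$ nodes is covered by a closed walk of length less than $2k$. It therefore contains at most $2k/g$ terminals. ∎

**Proof of Proposition 5.** Fix $\omega$ and $i$. Choose locations $l_0=\omega_i,l_1,\dots,l_g$, ending at the center, such that consecutive ones are equal or adjacent. The pool consists of the unfrozen tokens other than $i$. It has at least $2L$ members, where $L=\lfloor k/5\rfloor$.

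For $1\le j\le g$, start from $\omega$ and move random disjoint subsets of the pool, of sizes $a$ and $b$, to $l_{j-1}$ and $l_j$. Define two probe nodes.

- The left probe is $v_i$ if $j=1$. Otherwise it is the node of a uniformly chosen token in the first subset.
- The right probe is $r$ if $j=g$. Otherwise it is the node of a uniformly chosen token in the second subset.

Let $h_j^-(a,b)$ and $h_j^+(a,b)$ be the expected values of $P$ at the left and right probes in the new configuration.

Each variable $f_v$ depends on one token. If the probe is a moved token, condition on its identity. The remaining tokens are then moved as in Lemma 3, with $a$ or $b$ reduced by one. Hence each $h_j^\pm$ agrees, wherever its probe is defined, with a polynomial of degree at most $d$. We use the same symbol for that polynomial.

For $j<g$ and $1\le a\le L$, the quantities $h_j^+(0,a)$ and $h_{j+1}^-(a,0)$ describe the same experiment. Since $L>d$, they agree as polynomials in $a$. In particular, $h_j^+(0,0)=h_{j+1}^-(0,0)$.

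Moreover, $h_1^-(0,0)$ and $h_g^+(0,0)$ are the values of $P_{v_i}$ and $P_r$ at $\omega$. With $h_j=h_j^--h_j^+$, the sum telescopes:

$$(P_{v_i}-P_r)(\omega)=\sum_{j=1}^gh_j(0,0).$$

When $a,b\ge1$, the probes are adjacent nodes of the new set. So $h_j(a,b)^2$ is at most the expected value of $\mathcal E(P)$ after the move.

Apply Lemma 2 in each variable, and then Cauchy–Schwarz in $j$. This gives (2) with $R=g^2A^4$. The distribution $\Pi(\omega,i)$ picks $j$ uniformly, picks $a$ and $b$ independently from $w$, and performs the move. ∎

**Proof of Proposition 6.** Each token contributes at most $\ell_0=s+g+\lceil\log_2t\rceil+1$ nodes. The assumption $Ks\le\epsilon k$ gives $K=O(k^{2/3})$. For large $k$, the list therefore has at most $K+ts+K\ell_0\le C\epsilon k\le k$ entries before padding.

Put $\ell=K+\ell_0\le C\epsilon k$. Every listed node is joined inside $S$, by at most $\ell$ edges, to $r$ or to a terminal $\tau$. Which of these applies depends only on $\omega$ and the position in the list.

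We claim that if $\omega'$ assigns some token $i$ to the gadget of $\tau$, then

$$\mathbb E_{\omega'}(P_\tau-P_r)^2\le\ell\,\mathbb E_{\omega'}\mathcal E(P). \tag{5}$$

Consider the modified distribution in which $\pi_{2d+3}$, in this gadget, is the transposition $\xi=(0\ i)$. Strand 0 then joins $\tau$ to the route of token $i$, and hence to $r$. So (5) holds pointwise under the modified distribution. Both sides have degree at most $2d+2$, so it suffices to show that the two distributions have the same moments up to that degree.

A monomial of degree at most $2d+2$ involves no interior node of some network $b_0$ of this gadget. Replace $\pi_b$ by $\pi_b\xi$ for all $b\ge b_0$. This maps the original distribution to the modified one.

The set of occupied strands is invariant under $\xi$, so the occupied ports at every boundary are unchanged. The routed permutation $\pi_b\pi_{b-1}^{-1}$ is unchanged for $b\ne b_0$. Hence $S$ changes only in the interior of network $b_0$, and the monomial keeps its value. This proves (5).

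Now fix $\omega$, $\tau$ and all the permutations. Each $f_v$ then depends on at most one token. Move $a$ random tokens to the gadget of $\tau$. By Lemma 3, the expected value of $P_\tau-P_r$ is a polynomial of degree at most $d$ in $a$.

Apply Lemma 2 with $L=K=4d^2$, so that $A\le C$. Then use Jensen's inequality, average over the permutations, and apply (5). This gives

$$\mathbb E_\omega(P_\tau-P_r)^2\le A^2\ell\ \mathbb E_{\omega'\sim\Pi}\mathbb E_{\omega'}\mathcal E(P),$$

where $\Pi$ is the move with $a\sim w$. The resistance is at most $2\ell+2A^2\ell\le C\epsilon k$. ∎

**Proof of Proposition 7.** We have $K^2u\le\epsilon k$ and $u\le K<g$. The construction has width at most $pg\le\sqrt{\epsilon kKu^2}\le\epsilon k$. The list has at most $p^2(2K+1)+K(g+1)\le C\epsilon k$ entries before padding.

A grid node lies on the horizontal lanes of at most one token and on the vertical lanes of at most one token. So a monomial of degree $d$ depends on at most $2d$ tokens.

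Suppose that $n\ge u$ tokens occupy the link $\tau\tau'$. Average the increments of $P$ over the $n$ paths that follow an arm, a lane and an arm from $\tau$ to $\tau'$. At most $2K$ arm edges occur, each with coefficient at most 1. Each of the $ng$ lane edges has coefficient $1/n$. By Cauchy–Schwarz,

$$(P_\tau-P_{\tau'})^2\le(2K+g/n)\,\mathcal E(P)\le3K\,\mathcal E(P).$$

Starting from any $\omega$, move $au$ random tokens to this link, where $0\le a\le4d^2$. Apply Lemmas 3 and 2 with $D=2d$ and $L=4d^2$. They bound $(P_\tau-P_{\tau'})^2$ at $\omega$ by $CK$ times the expected energy after the move with $a\sim w$.

Every listed node is within $g+K$ steps of a terminal inside $S$. That terminal is within $2p$ links of $r$. By Cauchy–Schwarz, the resistance is at most

$$2(g+K)+2(2p)^2\,CK\le C'\epsilon k.\qquad∎$$

**Proof of Theorem 1, lower bounds.** Apply Lemma 4 to each model.

For (a), take $g=\lfloor c\sqrt k\,e^{-Cd^2/k}\rfloor$, with constants that make the resistance at most $k/20$. The gap is at least a constant times $g$.

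For (b), a path between two terminals must traverse a private path of length $g$. The gap is at least $tg/(2k)\ge ck/(Ks)$, and $Ks=O(d^3\log 2d)$.

For (c), the gap is at least $p^2g/(2k)\ge cu$.

If a hypothesis of the relevant construction fails, the claimed bound is at most 1 for suitable constants, and there is nothing to prove. ∎

### B. Upper Bounds

Products of variables $f_v$ and $1-f_v$ equal their own squares. We use this whenever we apply (1).

We also use the Markov–Lukács theorem [18]. A polynomial $h$ that is nonnegative on $[a,b]$, with $a<b$, can be written as

$$h(z)=(z-a)\sigma_1(z)+(b-z)\sigma_2(z), \tag{6}$$

where $\sigma_1,\sigma_2$ are sums of squares of degree at most $\deg h$.

Define the Fejér polynomial $W=W_{n,b}$, of degree $n-1$, by

$$W(b\sin^2\theta)=\frac{\sin^2 n\theta}{n^2\sin^2\theta}.$$

On $[0,b]$ it satisfies

$$W(0)=1,\qquad0\le W\le1,\qquad zW(z)\le b/n^2,\qquad1-W(z)\le(n-1)^2z/b. \tag{7}$$

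The last bound follows from Markov's inequality for the derivative of a polynomial.

The LMI enters only through the following inequality. If $B$ separates $v$ from $r$, then at level 2,

$$\gamma\,\tilde{\mathbb E}[f_v]\le k\,\tilde{\mathbb E}[f_vf(B)]. \tag{8}$$

To see this, let $U$ be the component of $v$ in $G-B$, and take $P=f_v\mathbf 1_U$. Every edge leaving $U$ ends in $B$. Hence

$$\gamma\tilde{\mathbb E}[f_v]\le\gamma\tilde{\mathbb E}[f_vf(U)f(V\setminus U)]\le\tilde{\mathbb E}\,\mathcal E(P)\le\tilde{\mathbb E}[f_vf(B)f(V)]\le k\tilde{\mathbb E}[f_vf(B)].$$

**Proof of Lemma 8.** Let $b=\max(\min(|B|,k),m+2)$ and $z=f(B)$. For a univariate polynomial $h$, write $\mathcal L(h)=\tilde{\mathbb E}[f_vh(z)]$. Every polynomial below has degree $O(\sqrt{bm})$, which is within the stated level.

We first establish the following fact for integers $0\le j<b$.

> $(*)$ If $h$ vanishes at $0,\dots,j-1$ and is nonnegative on $[j,b]$, then $\mathcal L(h)\ge0$.

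Divide $h$ by $(z)_j$ and apply (6). This gives

$$h=(z)_{j+1}\sigma_1+(z)_j(b-z)\sigma_2.$$

Now $(z)_j=j!\sum_{I\subseteq B,\,|I|=j}\prod_{u\in I}f_u$ is a sum of squares. If $b\ge|B|$, so is $b-z$. Otherwise $b\ge k$, and

$$b-z=(b-k)+(k-f(V))+f(V\setminus B).$$

In either case (1) gives $(*)$.

Take $W=W_{n,b}$ with $n=\lceil4\sqrt{b/m}\rceil$, so that $zW\le m/16$ on $[0,b]$. Put

$$q(z)=W(z)^{2m}\prod_{i=1}^m(1-z/i).$$

Then $q(0)=1$ and $q(1)=\dots=q(m)=0$. On $[0,b]$ the product has absolute value at most $(m+z)^m/m!\le(e(1+z/m))^m$. After multiplication by $W^m$, this is at most $3^m$. Therefore

$$q(z)^2(z/m)^{2m}\le(3/16)^{2m}\le4^{-m}\qquad\text{on }[0,b].$$

It follows that

$$\gamma\mathcal L(q^2)\le k\mathcal L(zq^2)\le k\mathcal L\big(zq^2(z/m)^{2m}\big)\le k4^{-m}\mathcal L(z)\le\gamma\mathcal L(z).$$

The first step is (8), reweighted by $q^2$. The second is $(*)$ with $j=m+1$. The third is $(*)$ with $j=0$.

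Finally, $z-1+q^2$ vanishes at 0 and 1 and is nonnegative on $[2,b]$. By $(*)$,

$$\mathcal L(1)\le\mathcal L(z)+\mathcal L(q^2)\le2\mathcal L(z).\qquad∎$$

**Proof of Lemma 9.** We may assume $\rho\ge1$. Given $f_v=1$, explore the component of $v$ by querying neighbors one at a time. Stop when $\rho$ of its nodes have been found or the component is exhausted. This decision tree writes $f_v=\sum_\chi\chi$, where each $\chi$ is a product of at most $\Delta\rho+1$ literals on nodes of $N_\rho(v)$.

At a leaf that finds $\rho$ nodes, $\chi\cdot(f(N_\rho(v))-\rho)$ is a sum of squares.

At any other leaf, the outer boundary $B$ of the component separates $v$ from $r$, and $\chi f(B)=0$. Reweighting (8) by $\chi$ gives $\tilde{\mathbb E}[\chi]=0$. So again $\tilde{\mathbb E}[\chi\cdot(f(N_\rho(v))-\rho)]\ge0$. Summing over the leaves proves (3). ∎

**Proof of Lemma 10.** Fix $v$ and a radius $j\ge s$ with $j+s<\mathrm{dist}(v,r)$. Let $B$ be the sphere of radius $j$ around $v$. Let $z$ be the sum of $f$ over the annulus of radii $j-s,\dots,j+s$.

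For $u\in B$, the ball $N_s(u)$ lies in this annulus and misses $r$. Reweighting (3) and the size constraint gives

$$\tilde{\mathbb E}[f_vf_u\sigma^2(z-s/2)]\ge0,\qquad\tilde{\mathbb E}[f_vf_u\sigma^2(k-z)]\ge0,$$

for $\deg\sigma=O(m\sqrt{k/s})$. By (6), $\tilde{\mathbb E}[f_vf_uh(z)]\ge0$ for every $h$ of that degree which is nonnegative on $[s/2,k]$.

Take $W=W_{n,k}$ with $n=\lceil\sqrt{32k/s}\rceil$, and put

$$q=\sum_{i\ge m/2}\binom miW^i(1-W)^{m-i}.$$

This polynomial has degree $O(m\sqrt{k/s})$ and takes values in $[0,1]$ on $[0,k]$. On $[s/2,k]$ we have $W\le1/16$, so $q\le2^mW^{m/2}\le2^{-m}$. On $[0,k]$, Markov's inequality for a binomial variable and (7) give

$$1-q^2\le2(1-q)\le4(1-W)\le128z/s. \tag{9}$$

Reweighting (8) by $q(z)^2$ now yields

$$\gamma\tilde{\mathbb E}[f_vq^2]\le k\sum_{u\in B}\tilde{\mathbb E}[f_vf_uq^2]\le k^24^{-m}\tilde{\mathbb E}[f_v]\le\tfrac\gamma2\tilde{\mathbb E}[f_v].$$

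By (6) on $[0,k]$, inequality (9) remains valid under $h\mapsto\tilde{\mathbb E}[f_vh(z)]$. Hence

$$\tilde{\mathbb E}[f_vz]\ge\frac s{256}\,\tilde{\mathbb E}[f_v].$$

If $\rho\ge2s$, sum this over $\lfloor(\rho+1)/(2s+1)\rfloor$ disjoint annuli in $N_\rho(v)$ to obtain (4). If $1\le\rho<2s$, use (3) with radius $\min(\rho,s)$. The case $\rho=0$ is trivial. ∎

**Proof of Lemma 11.** We have $0\le y_v\le1=y_r$ and $y(V)\le k$. Since $\tilde{\mathbb E}[f_vf_u]\le y_u$, inequality (4) gives

$$y(N_\rho(v))\ge c(\rho+1)y_v\qquad\text{for }\rho<\mathrm{dist}(v,r).$$

Since $\tilde{\mathbb E}[f_vf(V)]\le ky_v$, it also gives $\mathrm{dist}(v,r)\le k/c$ whenever $y_v>0$.

Let $\delta_v$ be the length of the path assigned to $v\ne r$ in step 1. The nodes with $2^i\le\delta_v<2^{i+1}$ are pairwise at distance at least $2^i$. Their balls of radius $\lceil2^{i-1}\rceil-1$ are therefore disjoint, and they miss $r$. So these nodes contribute at most $4k/c$ to $\sum_vy_v\delta_v$. There are $O(\log k)$ values of $i$, so $\sum_vy_v\delta_v\le Ck\log k$.

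For a threshold $\theta$, the union in step 2 is connected and has at most $\ell_\theta=\sum_{y_v\ge\theta}\delta_v$ edges. Its walk splits into at most $1+2\ell_\theta/k$ segments. Since $x\ge0$,

$$\sum_vx_vy_v=\int_0^1x(\{v:y_v\ge\theta\})\,d\theta\le x(S)\Big(1+\frac2k\sum_vy_v\delta_v\Big)\le C\,x(S)\log k.\qquad∎$$

**Proof of Theorem 1, upper bounds.** By Lemma 11 it suffices to establish (4).

For (a), Lemma 8 gives (3) for all radii at level $O(\sqrt{km})$, and (3) implies (4).

For (b), Lemmas 9 and 10 give (4) at level $O(\Delta s+m\sqrt{k/s})$. Take $s=\lceil(km^2)^{1/3}\rceil$.

For (c), a sphere of radius $\rho\ge1$ in a rectangular grid has at most $4\rho$ nodes. Lemmas 8 and 10 give (4) at level $O(\sqrt{sm}+m\sqrt{k/s})$. Take $s=\lceil\sqrt{km}\,\rceil$. ∎
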